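# Extra Centers and the Optimal Approximation Factor in no-Substitution $k$-Median Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cluster centers must be selected from a sample, the best possible approximation factor for the $k$-median risk in a general metric space is $2$. Hess and Sabato attain this factor in the sequential no-substitution setting, in time exponential in $k$. We ask how many centers are needed to attain it in polynomial time, and show that the answer is between $2k$ and $ek$, up to arbitrarily small changes in the constants. For every $\xi>0$, we give a polynomial-time no-substitution algorithm that selects at most $\lceil(e+\xi)k\rceil$ centers and has a factor of exactly $2$, with an additive error of order $\log(m)/\sqrt m$ in the stream length $m$. Conversely, with $(2-\xi)k$ centers it is NP-hard to obtain a factor of $2+\epsilon$, for some $\epsilon=\epsilon(\xi)>0$, even offline.

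## 1 Introduction

In the no-substitution setting of Hess and Sabato (2020), examples arrive independently from an unknown distribution. Each example must be accepted as a center or rejected on arrival, and the decision is final. The accepted centers are compared with the best $k$ points of the whole metric space. Those points may never appear in the data, so no algorithm can have an approximation factor below $2$.

Hess and Sabato give two algorithms. The first, SKM, is efficient, and doubles the factor of an offline algorithm. The second, SKM2, has the optimal factor $2$, but examines about $m^k$ sets of centers on a stream of length $m$.

In their motivating applications, a center is the recipient of a gift or a participant in a trial. A moderately larger budget of centers may then be far easier to obtain than exponential computation. This suggests a question: *can extra centers replace the exponential time of SKM2, and how many are needed?*

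Extra centers cannot bring the factor below $2$, so the question is purely computational. The usual trade-offs do not answer it. They give a factor of $2+\epsilon$ with $O(k\log(1/\epsilon))$ centers offline, and therefore use order $k\log m$ centers to match the guarantee of SKM2.

**Our contributions.** We give a polynomial-time no-substitution algorithm, SGK, which has a factor of exactly $2$ and selects at most $\lceil(e+\xi)k\rceil$ centers. In particular, $3k$ centers suffice for every $k$. To our knowledge, such a guarantee was not known for any constant multiple of $k$, even offline.

We then show that $(2-\xi)k$ centers do not suffice, even for a factor slightly above $2$, unless $\mathrm{NP}=\mathrm{RP}$. Thus the best efficient factor with $k$ centers from the sample is strictly larger than the information-theoretic one. We also show that with $k$ centers, the guarantee of SKM2 cannot be obtained in time $f(k)m^{o(k)}$, assuming the randomized Exponential Time Hypothesis (ETH). We do not determine the exact constant between $2$ and $e$.

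### Related Work

Ben-David (2007) studied sample-based $k$-median clustering offline. After Hess and Sabato (2020), no-substitution clustering was studied for fixed data sets in random or adversarial order (Moshkovitz, 2021; Bhattacharjee and Moshkovitz, 2021; Hess et al., 2021). These works use extra centers to overcome missing information, and seek guarantees without an additive error.

For offline $k$-median with given candidate centers, a recent preprint obtains a factor of $1+2/e+\epsilon$ (OpenAI, 2026). Against unrestricted centers this gives about $3.47$, and through SKM about $6.94$. Trade-offs between the factor and the number of centers appear in Lin and Vitter (1992), Makarychev et al. (2016), and Hsu and Telgarsky (2016). In these trade-offs the number of centers diverges as the factor approaches its limit.

The closest algorithmic work is that of Chakrabarty et al. (2022). They compare with unrestricted centers using a relaxation with one variable per ball, and generate constraints from disjoint balls. They obtain factors of $2.32$ for facility location, $2$ for $k$-center with outliers, and $6.67$ for $k$-median. Our weight function and sweep cuts are distributional versions of their variables and constraints.

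We use several other known tools. The sweep is the filtering procedure of Plesník (1987). The greedy step follows Nemhauser et al. (1978). Multiplicative updates followed by rescaling and capping appear in Barak et al. (2009). The last phase of SGK adapts the recursive notion of goodness of SKM2. The main new step is Lemma 3.4, which shows that a sweep followed by greedy steps rounds the relaxation with no loss in cost.

Cohen-Addad et al. (2021) prove that $k$-median with unrestricted centers is hard to approximate within $2-\epsilon$. This leaves the factor $2$ open. Our reduction builds on the incidence graph of Guha and Khuller (1999). It also uses the observation of Anand and Lee (2024) that a center placed on a hyperedge can be analyzed by marking all of its vertices.

## 2 Setting and Preliminaries

Let $(\mathcal X,\rho)$ be a metric space with $\rho\le1$, and let $P$ be a distribution over $\mathcal X$. Write $[n]:=\{1,\dots,n\}$. The risk of a finite set $T$ is $R(P,T):=\mathbb E_{X\sim P}[\min_{c\in T}\rho(X,c)]$, with $R(P,\emptyset):=1$. For a sample $S$, the empirical risk is $R(S,T)$. Let $\mathrm{OPT}=\{o_1,\dots,o_k\}$ minimize $R(P,\cdot)$ over $\mathcal X^k$. We assume that a minimizer exists and that all sets considered are measurable.

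A no-substitution algorithm reads $S\sim P^m$ in order. It may add an example to its output $T_{\rm out}$ only before reading the next one, and may never remove it. It can store examples, and it computes distances at unit cost. We allow $|T_{\rm out}|>k$, but the benchmark always has $k$ centers.

The factor $2$ is optimal for any number of centers. Indeed, let $P$ be atomless on the leaves of a star with edges of length $1/2$. The hub has risk $1/2$, while every finite set of leaves has risk $1$.

## 3 An Efficient Algorithm: SGK

SGK (Sweep-and-Greedy $K$-median) has three phases. The first trains a list of simple selection policies by simulating them on the stream. The second chooses one of these policies. The third executes it, and only here are centers actually selected.

Fix a rational $\xi\in(0,1)$ and a confidence parameter $\delta\in(0,1)$. Set
$$\eta:=\frac{\xi}{50},\quad \lambda:=\frac1{1-\eta},\quad \kappa:=\lambda^{10}k,\quad K:=\lceil e\kappa\rceil,\quad \delta':=\frac{\delta}{10m^2},\quad r:=\Big\lceil \frac{8\ln(2/\delta')}{\eta^2}\Big\rceil .$$
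Since $\lambda^{10}\le1/(1-\xi/5)\le1+\xi/4$, we have $K\le\lceil(e+\xi)k\rceil$. For an integer $n$, set
$$N:=\Big\lceil\frac{2n}{\eta^2k}\Big\rceil,\qquad \ell:=6Knr,\qquad \alpha:=\frac{\eta}{16(K+1)},\qquad w:=\lceil r/\alpha^2\rceil .$$
Assume for simplicity that $m$ is even, and let $n$ be the largest integer such that
$$N\big((K+1)r\ell+nr\big)+2(K+1)w\ell\le m/2. \tag{1}$$
If $n<k$, SGK returns the empty set.

We treat clustering as a covering problem. Let $V:=\mathcal X\times[n]$, and let $\mu$ be the product of $P$ and the uniform distribution on $[n]$. Integrals are with respect to $\mu$ unless stated otherwise. A point $c$ *covers* the pair $(x,t)$ if $\rho(x,c)\le t/n$. We call $t$ the *level* of the pair. Let $U(T)$ be the set of pairs not covered by any point of $T$.

To *estimate* $\int\psi$, for $\psi:V\to[0,1]$, we average $\frac1n\sum_t\psi(x,t)$ over $nr$ examples $x$.

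The algorithm maintains a weight function $F:V\to(0,1]$. Informally, $F(x,t)$ is its confidence that an optimal center lies within $t/(2n)$ of $x$. For $j\in\{0,\dots,K\}$, let
$$A_j:=\{v\in V\mid F(v)>\kappa/(j+1)\}.$$

**Definition 3.1.** The *policy* $\pi(F,j)$ starts with $T=\emptyset$, and performs a sweep followed by $K-j$ greedy steps.

- **Sweep.** For $t=1,\dots,n$, read an example $x_t$. Call $(x_t,t)$ a *hit* if it lies in $A_j\cap U(T)$. On a hit, add $x_t$ to $T$ if $|T|<j$. If instead $|T|=j$, end the sweep and say that it *overflowed*.
- **Greedy step.** Let $g(c)$ be the measure of the part of $U(T)$ that $c$ covers. Read $nr$ examples, which define an estimate $\hat g(c)$ for every $c$. Read $2nr$ more, and let $\tau$ be the $r$-th largest value of $\hat g$ among them. Then read at most $2nr$ more, and add to $T$ the first one with $\hat g\ge\tau$, if there is one.

A run of a policy reads at most $\ell$ examples, and adds at most $K$ of them, each on arrival.

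Runs also produce *cuts*. A cut is a pair $(b,\theta)$, with $b:V\to[0,1]$ and $\theta\ge k/n$, and represents the constraint $\int bF\le\theta$. There are two kinds.

- A greedy step that starts from the set $T$ produces the cut $\big(\mathbb I_{U(T)},\ \lambda k(\tau+1/n)\big)$.
- For a sweep, let $B$ be the set of pairs $(x,t)$ such that step $t$ was performed and $(x,t)$ would have been a hit at that step. A batch of $r$ runs of one policy produces the cut $(b,\lambda^2k/n)$, where $b$ is the average of their $r$ indicators $\mathbb I_B$.

A *state* of a policy is a partial run. A *segment* continues a state until the policy adds a point or terminates.

> **Algorithm 1: SGK**
>
> Store the first $m/2$ examples as $S_0$, and set $F\equiv1$.
>
> **Phase 1.** Repeat for $N$ rounds:
> 1. For each $j\in\{0,\dots,K\}$, simulate $r$ runs of $\pi(F,j)$ on new examples. Record the outputs and the cuts.
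> 2. Read $nr$ new examples for the estimates of this round. *Flag* each cut $(b,\theta)$ of this round for which the estimate of $\int bF$ exceeds $\lambda^3\theta$.
> 3. If some cut is flagged, choose one and set $F\leftarrow(1-\eta b)F$.
> 4. Otherwise, let $F_i:=\min(1,(1+2^i/n)F)$ for $0\le i\le N+\lceil\log_2n\rceil$. Replace $F$ by the first $F_i$ for which the estimate of $\int(F_i-F)$ exceeds $\lambda k/n$, if there is one.
>
> **Phase 2.** Score each simulated policy by the $\lceil\eta r/2\rceil$-th smallest value of $R(S_0,T)$ among its $r$ outputs. Let $\pi$ have the smallest score, $s$. A run of $\pi$ *succeeds* if its output satisfies $R(S_0,T)\le s$.
>
> **Phase 3.** Let $h_0$ be the initial state of $\pi$. For $i=0,1,\dots$, until $h_i$ is terminal:
> 1. Read and store $w$ blocks of $\ell$ examples.
> 2. Run one segment from $h_i$ on new examples, reaching a state $h$. Continue $\pi$ from $h$ on each stored block, and let $\hat p(h)$ be the fraction of successes.
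> 3. If $\hat p(h)\ge\eta/4-(3i+2)\alpha$, set $h_{i+1}:=h$, and add to $T_{\rm out}$ the point added by the segment, if any. Otherwise return to step 2. Halt if $w$ attempts fail.

A segment ends as soon as it adds a point, and $\hat p$ uses only stored examples. Hence SGK obeys the no-substitution rule. A run has at most $K+1$ segments, so by Eq. (1) the stream is long enough. The value $F(v)$ is computed by replaying at most $N$ updates at the single pair $v$. The running time is therefore polynomial in $m$.

### 3.1 Risk upper bound for SGK

**Theorem 3.2.** *SGK selects at most $\lceil(e+\xi)k\rceil$ centers. For every distribution $P$, with probability at least $1-\delta$,*
$$R(P,T_{\rm out})\le 2R(P,\mathrm{OPT})+C_\xi\left(\sqrt{\frac{k^3\log^2(m/\delta)}{m}}+\frac{k^5\log^2(m/\delta)}{m}\right),$$
*where $C_\xi$ depends only on $\xi$.*

Taking $\xi=1/4$ gives at most $3k$ centers. The additive error of SKM2 is $O(\sqrt{(k^3\log m+k^2\log(1/\delta))/m})$. For large $m$, SGK matches it up to a logarithmic factor.

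For the analysis, define
$$I_i:=\{(x,t)\mid 2\rho(x,o_i)\le t/n\},\qquad I:=I_1\cup\dots\cup I_k.$$
For $d\ge0$, the number of $t\in[n]$ with $t/n<d$ is at most $nd$. If $d\le1$, it is also at least $nd-1$. Hence
$$R(P,T)\le\mu(U(T))+1/n,\qquad 1-\mu(I)\le2R(P,\mathrm{OPT}). \tag{2}$$
The triangle inequality gives
$$(x,t),(x',t')\in I_i\ \text{ and }\ t\le t'\quad\Longrightarrow\quad x\text{ covers }(x',t'). \tag{3}$$

By Eq. (2), it suffices to cover a measure of almost $\mu(I)$. We do not have to cover $I$ itself. The first lemma shows that some division of the budget between the sweep and the greedy steps covers a measure of almost $\int F$. This is where the constant $e$ arises.

For $F:V\to[0,1]$, let $f:[0,1]\to[0,1]$ be its nonincreasing rearrangement, and let $G(z):=\int_z^1f(y)\,dy$. Then $G(0)=\int F$, and every $D\subseteq V$ satisfies $\int_{V\setminus D}F\ge G(\mu(D))$.

**Definition 3.3.** Sets $D_j,\dots,D_K\subseteq V$ form a *$(j,\zeta)$-chain* if $\mu(D_j)\ge\mu(A_j)-\zeta$, and for $j\le i<K$,
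$$\mu(D_{i+1})\ge\mu(D_i)+\frac1\kappa\int_{V\setminus D_i}F-\frac1n .$$

**Lemma 3.4.** *For every $F$ there is $j\in\{0,\dots,K\}$ such that, for all $\zeta\ge0$, every $(j,\zeta)$-chain has $\mu(D_K)\ge\int F-\zeta-K/n$.*

*Proof.* The map $\Psi(z):=z+G(z)/\kappa$ is nondecreasing and $1$-Lipschitz, and maps $[0,1]$ into itself. Define
$$z_0:=0=\mu(A_0),\qquad z_{i+1}:=\max\{\Psi(z_i),\mu(A_{i+1})\}.$$
Let $j\le K$ be the last index with $z_j=\mu(A_j)$. Then $z_{i+1}=\Psi(z_i)$ for $j\le i<K$. A chain satisfies $\mu(D_{i+1})\ge\Psi(\mu(D_i))-1/n$, so by induction $\mu(D_K)\ge z_K-\zeta-K/n$. It remains to show that $z_K\ge G(0)$.

Let $\Delta_i:=z_{i+1}-z_i$. Since $z_i\ge\mu(A_i)$, we have $f\le\kappa/(i+1)$ on $(z_i,1]$. Therefore
$$\Delta_i\ge G(z_i)/\kappa,\qquad G(z_{i+1})\ge G(z_i)-\kappa\Delta_i/(i+1).$$
Let $H_i:=\sum_{l=i}^{K-1}1/l$, and let $q\ge1$ be the largest index with $H_q\ge1$. We claim that
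$$z_K-z_i\ge iH_i\,G(z_i)/\kappa\qquad\text{for }q\le i\le K. \tag{4}$$
This is trivial for $i=K$. If it holds for $i+1$, then, since $H_{i+1}<1$,
$$
\begin{aligned}
z_K-z_i&\ge\Delta_i+(i+1)H_{i+1}G(z_{i+1})/\kappa\\
&\ge(1-H_{i+1})\Delta_i+(i+1)H_{i+1}G(z_i)/\kappa\\
&\ge(1+iH_{i+1})G(z_i)/\kappa=iH_i\,G(z_i)/\kappa .
\end{aligned}
$$

The quantity $qH_q/K$ is the optimal success probability in the classical secretary problem, which is at least $1/e$. To verify this, let $y:=H_{q+1}\in[1-1/q,1]$. The inequality $1+qy\ge(q+1)e^{y-1}$ holds at both ends of this interval, and hence throughout it by convexity. Also $K/(q+1)=\prod_{l=q+1}^{K-1}(1+1/l)\le e^y$. Thus $qH_q=1+qy\ge K/e\ge\kappa$.

By Eq. (4) and $f\le1$, we conclude that $z_K\ge z_q+G(z_q)\ge G(0)$. ∎

Next we show that Phase 1 finds a suitable $F$. The following standard bounds are proved in the supplementary material.

**Lemma 3.5.**

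*(a) For a fixed $\psi:V\to[0,1]$ with $a=\int\psi$, with probability at least $1-\delta'$ the estimate $\hat a$ satisfies $|\hat a-a|\le\eta\max(a,1/n)$. Such an estimate is called accurate.*

*(b) Let $Y_1,Y_2,\dots$ be a finite adapted sequence of indicators, and let $p_i$ be the conditional mean of $Y_i$ given the past. Each of the inequalities $\sum p_i\le\lambda\sum Y_i+\eta r$ and $\sum Y_i\le\lambda\sum p_i+\eta r$ holds with probability at least $1-\delta'$.*

Call a cut $(b,\theta)$ *valid* if $\int_Ib\le\theta$.

**Lemma 3.6.** *The following hold conditionally on any past.*

*(a) With probability at least $1-2\delta'$, the cut of a batch of sweeps is valid, and the average number of hits per sweep is at most $\lambda n\int b+\eta$.*

*(b) With probability at least $1-(4nr+2)\delta'$, the cut of a greedy step is valid, and the step adds a point $c$ with $\theta\le\lambda^2k\,(g(c)+1/n)$.*

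*Proof.* (a) Every hit that is followed by another hit is added to $T$. By Eq. (3), a sweep therefore has at most one hit in each $I_i$, and at most $k$ hits in $I$. Along a sweep, the conditional probabilities of a hit sum to $n\mu(B)$, and those of a hit in $I$ sum to $n\mu(B\cap I)$.

Apply Lemma 3.5(b) to the $r$ sweeps together. For hits in $I$ it gives $n\int_Ib\le\lambda k+\eta\le\lambda^2k$. For all hits it gives the second claim.

(b) Let $U:=U(T)$ and $a:=\mu(U\cap I)$. Call $c$ *useful* if $g(c)+1/n\ge a/k$. We first show that useful points have probability at least $1/n$. This is trivial if $a/k\le1/n$.

Otherwise, choose $i$ with $\mu(U\cap I_i)\ge a/k$. Let $t_0$ be the smallest level such that the part of $U\cap I_i$ at levels at most $t_0$ has measure at least $1/n$. The projection of this part to $\mathcal X$ has probability at least $1/n$. By Eq. (3), each point of the projection covers all of $U\cap I_i$ at levels at least $t_0$. That set has measure more than $a/k-1/n$, so the point is useful.

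By a Chernoff bound, the $2nr$ examples that define $\tau$ include $r$ useful ones, except with probability $e^{-r/4}\le\delta'$. If no point is added, then the $r$ largest values of $\hat g$ among the $4nr$ candidates all occur in the first half, with ties broken at random. By symmetry this has probability at most $2^{-r}\le\delta'$. Lastly, $\hat g$ is accurate at all the candidates, except with probability $4nr\delta'$.

For an accurate estimate, $\hat g+1/n$ and $g+1/n$ are within a factor $\lambda$ of each other. Hence $\tau+1/n\ge a/(\lambda k)$, which is validity. The added point satisfies $\tau+1/n\le\lambda(g(c)+1/n)$, which is the second claim. ∎

Let $E$ be the event that in Phase 1 all the conclusions of Lemma 3.6 hold, and all estimates in steps 2 and 4 are accurate. Since $\theta\ge1/n$, under $E$ we have
$$\text{flagged}\ \Rightarrow\ \textstyle\int bF>\lambda^2\theta,\qquad\quad \text{not flagged}\ \Rightarrow\ \int bF\le\lambda^4\theta. \tag{5}$$
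Call a round *good* if no cut is flagged in it, and the function $F$ with which it starts has $\int F\ge\mu(I)-3k/n$.

**Lemma 3.7.** *Under $E$, some round is good.*

*Proof.* Suppose that no round is good. Consider the potential
$$\Phi(F):=\int F+\int_I\ln(1/F).$$
It is nonnegative, and equals $1$ initially.

Consider a round that updates with a flagged cut, and let $a:=\int bF$. The update decreases $\int F$ by $\eta a\ge\eta k/n$. We have $-\ln(1-\eta b)\le\eta\lambda b$. By validity and Eq. (5), the change in $\Phi$ is at most
$$\eta\lambda\theta-\eta a\le-\eta\cdot\eta a.$$

Now consider a round with no flagged cut, so that $\int F<\mu(I)-3k/n$. Let $a_i:=\int(F_i-F)$. Since $F\ge2^{-N}$, the last $F_i$ is identically $1$ and has $a_i>3k/n$. Hence step 4 chooses some $i$. Since $a_0\le1/n$, accuracy gives $i\ge1$, $a_i>k/n$, and $a_{i-1}\le\lambda^2k/n$. Thus $a_i\le2a_{i-1}\le3k/n$, and so $\int F_i\le\mu(I)$.

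With $\sigma:=1+2^i/n$, it follows that
$$\Phi(F_i)-\Phi(F)\le\int(F_i-\mathbb I_I)\ln\frac{F_i}F\le\ln\sigma\cdot\int(F_i-\mathbb I_I)\le0 .$$
The first inequality uses $F_i-F\le F_i\ln(F_i/F)$. The second holds pointwise, because $F_i/F<\sigma$ only where $F_i=1$.

Therefore the flagged rounds decrease $\int F$ by at most $1/\eta$ in total, and there are at most $n/(\eta^2k)$ of them. Since $\int F$ starts at $1$ and never exceeds $1$, the other rounds increase it by at most $1/\eta$ in total. There are thus at most $n/(\eta k)$ of them. Together these are fewer than $N$ rounds, a contradiction. ∎

**Lemma 3.8.** *Let $\epsilon_1:=3(K+1)/(\eta n)$. Under $E$, for some simulated policy, at least an $\eta/2$ fraction of the outputs satisfy $R(P,T)\le2R(P,\mathrm{OPT})+\epsilon_1$.*

*Proof.* Take $F$ from a good round, and $j$ from Lemma 3.4. The function $b$ in the sweep cut of $\pi(F,j)$ vanishes outside $A_j$. By Eq. (5),
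$$n\int b\le\frac{j+1}{\kappa}\,n\int bF\le\lambda^{-4}(j+1).$$
By Lemma 3.6(a), the average number of hits is at most $\lambda^{-3}(j+1)+\eta\le(1-\eta)(j+1)$. An overflowing sweep has $j+1$ hits, so at most a $1-\eta$ fraction of the sweeps overflow.

Let $\zeta:=2(K+1)/(\eta n)$. By the last display and Markov's inequality, at most an $\eta/2$ fraction of the sweeps have $\mu(B)>\zeta$. So at least an $\eta/2$ fraction of the runs have no overflow and $\mu(B)\le\zeta$.

Fix such a run. After its sweep, the uncovered part of $A_j$ is contained in $B$. By Eq. (5) and Lemma 3.6(b), each of its greedy steps satisfies
$$\int_{U(T)}F\le\lambda^6k\,(g(c)+1/n)\le\kappa\,(g(c)+1/n).$$
Hence the sets covered after the sweep and after each greedy step form a $(j,\zeta)$-chain. By Lemma 3.4, the run covers a measure of at least $\mu(I)-3k/n-\zeta-K/n$. Eq. (2) completes the proof. ∎

Such a policy is only guaranteed a small probability of success. Phase 3 amplifies this probability without using any more centers.

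**Lemma 3.9.** *Condition on $S_0$ and on Phases 1 and 2. Suppose that a run of $\pi$ succeeds with probability at least $\eta/4$. Then $R(S_0,T_{\rm out})\le s$ with probability at least $1-(K+1)(w+1)\delta'$.*

*Proof.* Let $p(h)$ be the probability of success when $\pi$ continues from $h$, and let $p_i:=\eta/4-3i\alpha$. We show by induction that $p(h_i)\ge p_i$. This holds for $i=0$.

The state $h$ reached by an attempt satisfies $\mathbb E[p(h)]=p(h_i)\ge p_i$. Hence $\mathbb P[p(h)\ge p_i-\alpha]\ge\alpha$. Except with probability $(1-\alpha)^w\le\delta'$, one of $w$ independent attempts reaches such a state.

The attempts are independent of the stored blocks. By Hoeffding's inequality, all of them satisfy $|\hat p(h)-p(h)|\le\alpha$, except with probability $w\delta'$. Under these two events some attempt is accepted, and the accepted state has $p(h)\ge p_i-3\alpha=p_{i+1}$.

After at most $K+1$ segments the state is terminal, and has $p\ge p_{K+1}>0$. At a terminal state $p\in\{0,1\}$, so the run has succeeded. Its output is $T_{\rm out}$. ∎

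*Proof of Theorem 3.2.* By Hoeffding's inequality and a union bound, with probability at least $1-\delta'$, every set $T$ of at most $K$ examples from the second half of $S$ satisfies
$$|R(P,T)-R(S_0,T)|\le\epsilon_2:=\sqrt{(K\ln m+\ln(2/\delta'))/m}.$$
Given $S_0$ and the past, the $r$ runs of a policy are i.i.d. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of their values $R(S_0,T)$ is uniformly within $\eta/4$ of the true one, except with probability $2e^{-r\eta^2/8}\le\delta'$.

Assume these events, together with $E$ and the event of Lemma 3.9. By Eq. (1), there are at most $2m^2$ estimates in step 4, and all other failure probabilities sum to at most $8m\delta'$. The total failure probability is thus at most $\delta$.

By Lemma 3.8, $s\le2R(P,\mathrm{OPT})+\epsilon_1+\epsilon_2$. The chosen policy succeeds with probability at least $\eta/2-\eta/4$. Lemma 3.9 then gives
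$$R(P,T_{\rm out})\le2R(P,\mathrm{OPT})+\epsilon_1+2\epsilon_2 .$$
For $n\ge k$, the left side of Eq. (1) is $O(kn^2r^2+k^4nr^2)$, with constants that depend on $\xi$. By the maximality of $n$,
$$\epsilon_1=O(k/n)=O\big(k^{3/2}r/\sqrt m+k^5r^2/m\big).$$
If $n<k$, the same calculation shows that the claimed error exceeds $1$ for a large enough $C_\xi$, so the bound is trivial. ∎

## 4 The Necessity of Extra Centers

The lower bounds in this section hold even for offline algorithms that are given a finite metric space and $P$ explicitly. The only requirement is that the centers belong to the support of $P$.

**Theorem 4.1.** *For every $\xi\in(0,1]$ there is $\epsilon>0$ such that the following holds, unless $\mathrm{NP}=\mathrm{RP}$. For every constant $C>0$, no randomized polynomial-time algorithm selects at most $(2-\xi)k$ centers and guarantees, with probability at least $1/2$,*
$$R(P,T_{\rm out})\le(2+\epsilon)R(P,\mathrm{OPT})+Ck^Cm^{-1/C}.$$

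**Theorem 4.2.** *Assume randomized ETH. Let $f$ be computable and let $c>0$. No algorithm with running time $f(k)(m+|\mathcal X|)^{o(k)}$ selects at most $k$ centers and guarantees, with probability at least $1/2$,*
$$R(P,T_{\rm out})\le2R(P,\mathrm{OPT})+f(k)m^{-c}.$$

Both proofs use the same construction. An optimal center serves two populations at once, while a data point can replace it at twice the cost for only one of them.

Let $(Y,\mathcal E)$ be a hypergraph with $M$ vertices and nonempty hyperedges. Let $h\le M$ and $\omega,Q\ge1$ be integers, and let $\nu\in(0,1/2]$. Build a weighted graph with an anchor $o$, an anchor $o_y$ for each $y\in Y$, and the following data points.

- For each $y\in Y$ there are $Q$ *vertex points*, each of weight $\omega/Q$. Each is joined to $o_y$ with length $1$, and to $o$ with length $1+\nu$.
- For each hyperedge there are $Q$ *edge points*, each of weight $1/Q$. Each is joined with length $1+2\nu$ to $o_y$, for every $y$ in the hyperedge.

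Let $d$ be the shortest-path distance, and let $\rho:=\min(d,4)/4$. Let $P$ be proportional to the weights, so the anchors have no mass. Set
$$k:=h+1,\qquad Z:=4(\omega M+|\mathcal E|),\qquad R^*:=\frac{\omega\big((1+\nu)M-\nu h\big)+(1+2\nu)|\mathcal E|}{Z}.$$
A set $T$ of data points *marks* $y$ if it contains a vertex point of $y$, or an edge point of a hyperedge containing $y$.

**Lemma 4.3.** *(a) If the hypergraph has a vertex cover of size at most $h$, then $R(P,\mathrm{OPT})\le R^*$.*

*(b) Let $T$ be a set of data points that contains $t$ vertex points and leaves $u$ hyperedges without a marked vertex. Then*
$$Z\big(R(P,T)-2R^*\big)\ge2\nu\big(\omega(h-t)-|\mathcal E|\big)+u-4\omega|T|/Q. \tag{6}$$

*Proof.* (a) Extend the cover to exactly $h$ vertices. Take their anchors and $o$ as the centers.

(b) Consider a data point outside $T$. If it is a vertex point of $y$, its $d$-distance from $T$ is at least $2$. It is at least $2+2\nu$ unless $T$ contains a vertex point of $y$.

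If it is an edge point, the distance is at least $2+2\nu$. If moreover its hyperedge has no marked vertex, it has no common neighbor with any point of $T$. The graph is bipartite with lengths at least $1$, so the distance is then at least $4\ge(2+2\nu)+1$.

The points of $T$ have total weight at most $\omega|T|/Q$. Applying the same bounds to them overstates each distance by at most $4$. Hence
$$Z\,R(P,T)\ge\omega\big((2+2\nu)M-2\nu t\big)+(2+2\nu)|\mathcal E|+u-4\omega|T|/Q.$$
Subtracting $2ZR^*$ gives Eq. (6). ∎

*Proof of Theorem 4.1.* We use the theorem of Dinur et al. (2005), in the bounded-degree form stated by Guruswami and Lee (2015, Theorem 5). For every $D\ge3$ and $\gamma>0$ there is $\Delta$ such that, for $D$-uniform hypergraphs of maximum degree at most $\Delta$, it is NP-hard to distinguish between two cases:

- **Yes:** there is a vertex cover of size at most $(1+\gamma)M/(D-1)$.
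- **No:** every vertex cover has size at least $(1-\gamma)M$.

We may assume that $\xi$ is rational and that $M$ is large. Set
$$D:=\Big\lceil\frac{20}\xi\Big\rceil,\qquad \gamma:=\frac1{D-2}\le\frac\xi4,\qquad h:=\Big\lfloor \frac M{D-2}\Big\rfloor,$$
$$\omega:=\Big\lceil\frac{8D(\Delta+1)}\xi\Big\rceil,\qquad \nu:=\frac{\xi}{8(\omega+\Delta+1)},\qquad Q:=\Big\lceil\frac{4\omega}\nu\Big\rceil,\qquad \epsilon:=\frac{\nu}{12(\omega+\Delta)}.$$
Then $|\mathcal E|\le\Delta M$ and $M/D\le h<k\le M/(D-3)$. In the Yes case, Lemma 4.3(a) gives $R(P,\mathrm{OPT})\le R^*$.

In the No case, let $T$ be any set of at most $(2-\xi)k$ data points. We show that the first two terms on the right of Eq. (6) sum to at least $2\nu M$.

If $t\le(1-\xi/4)k$, then $h-t\ge\xi k/4-1\ge\xi M/(8D)$. Hence $\omega(h-t)-|\mathcal E|\ge M$, as required.

Otherwise, $T$ has at most $(1-3\xi/4)k$ edge points. Since $\xi D\ge20$, the number of marked vertices is at most
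$$2k+D(1-3\xi/4)k\le(1-\xi/2)M.$$
Adding one vertex from each of the $u$ remaining hyperedges gives a vertex cover. Therefore $u\ge\xi M/4$. Since $t\le M$, the two terms sum to at least $M(\xi/4-2\nu(\omega+\Delta))=2\nu M$.

The last term of Eq. (6) subtracts at most $\nu M$, and $Z\le4(\omega+\Delta)M$. Thus in the No case every such $T$ has $R(P,T)\ge2R^*+3\epsilon$.

Run the assumed algorithm with $m$ polynomial in $k$, and large enough that its additive error is at most $\epsilon$. In the Yes case, its output has risk at most $2R^*+2\epsilon$ with probability at least $1/2$. In the No case this never happens. The risk can be computed exactly, so $\mathrm{NP}=\mathrm{RP}$. ∎

*Proof of Theorem 4.2.* Karthik et al. (2019) show that under ETH, for any computable $f'$, no algorithm with running time $f'(h_0)M^{o(h_0)}$ finds a dominating set of size at most $3h_0$ in every $M$-vertex graph that has one of size $h_0$. Under randomized ETH, their reduction also excludes randomized algorithms.

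Given such a graph, let $\mathcal E$ consist of the closed neighborhoods in two disjoint copies of it. Set
$$h:=2h_0,\qquad \omega:=|\mathcal E|+1,\qquad \nu:=1/(8\omega),\qquad Q:=4\omega k/\nu.$$
By Lemma 4.3(a), $R(P,\mathrm{OPT})\le R^*$. Run the assumed algorithm with $m:=\lceil(2f(k)Z/\nu)^{1/c}\rceil$. With probability at least $1/2$, its output has risk less than $2R^*+\nu/Z$.

If $t\le h-1$, the right side of Eq. (6) is at least $2\nu-\nu=\nu$. If $u\ge1$, then since $t\le h+1$, it is at least $1-4\nu\omega-\nu\ge\nu$. Hence the output has $t\ge h$ and $u=0$.

The output thus contains at most one edge point, so one of the two copies has none. In that copy, the selected vertex points form a dominating set of size at most $k\le3h_0$. The total running time has the excluded form. ∎

## 5 Discussion

In polynomial time, the optimal factor $2$ can be attained with about $ek$ centers, and cannot be attained with substantially fewer than $2k$. The upper bound holds under the no-substitution rule, while the lower bound holds without it.

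The analysis of SGK uses the metric only through Eqs. (2) and (3). It therefore extends to any nondecreasing loss $\phi:[0,2]\to[0,1]$ with $\phi(0)=0$. Define covering by $\phi(\rho(x,c))\le t/n$, and define $I_i$ by $\phi(2\rho(x,o_i))\le t/n$. For $k$-means in a general metric space, this gives the optimal factor $4$ with the same number of centers.

The exact constant between $2$ and $e$ remains open, and we do not claim that $e$ is optimal. The best polynomial-time factor with exactly $k$ centers is also open, since Theorem 4.1 separates it from $2$ only by a small constant. Finally, the constants and the lower-order error term of SGK are large, and a practical version would need a cheaper training phase.

## Supplementary Material

### A Concentration inequalities

*Proof of Lemma 3.5.* (a) Let $a':=\max(a,1/n)$. The estimate is an average of $nr$ independent variables in $[0,1]$, each with variance at most $a'$. By Bernstein's inequality,
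$$\mathbb P[|\hat a-a|>\eta a']\le2e^{-\eta^2nra'/3}\le2e^{-\eta^2r/3}\le\delta'.$$

(b) For $z>0$, the conditional mean of $z^{Y_i}$ is $1+(z-1)p_i\le e^{(z-1)p_i}$. Hence $z^{\sum Y_i}e^{-(z-1)\sum p_i}$ has expectation at most $1$. By Markov's inequality, with probability at least $1-\delta'$,
$$\ln z\cdot\sum Y_i-(z-1)\sum p_i\le\ln(1/\delta')\le\eta^2r .$$
We have $\eta\le\ln\lambda\le\lambda-1=\eta\lambda$. Taking $z=1-\eta=1/\lambda$ gives the first inequality, and taking $z=\lambda$ gives the second. ∎
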